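# Edge-Disjoint Paths on Surfaces with Congestion 2 and Additive Loss in the Genus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the unweighted maximum edge-disjoint paths problem in undirected graphs. Let OPT be the value of its multicommodity flow relaxation. Chekuri, Khanna and Shepherd showed that $\Omega(\mathrm{OPT})$ pairs can be routed with congestion 4 in a planar graph, and Séguin-Charbonneau and Shepherd lowered the congestion to 2. For genus $g$, the published extension of these results loses a factor $O(g\log^2 g)$ and has congestion 3.

We show that the genus costs only an additive term. Given an embedding of Euler genus $g$, a deterministic polynomial time algorithm routes $c\cdot\mathrm{OPT}-g$ pairs with congestion 2, where $c>0$ is an absolute constant. This yields a randomized $\mathrm{polylog}(g)$ approximation with congestion 2. We also obtain a randomized $\mathrm{polylog}(h\Delta)$ approximation with congestion 2 in $K_h$-minor-free graphs of maximum degree $\Delta$. Relative to the flow relaxation, both ratios are best possible up to the power of the logarithm.

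**Keywords:** Edge-disjoint Paths, Graphs on Surfaces, Graph Minors, Multicommodity Flow.

## 1. INTRODUCTION

### 1.1 Edge-Disjoint Paths, Cuts, and Flows

An instance of the *maximum edge-disjoint paths problem* (MEDP) consists of an undirected graph $G$ and pairs $s_1t_1,\dots,s_kt_k$ of nodes, called *terminals*, with $s_i\ne t_i$. A set of pairs is *routed with congestion* $\alpha$ if each of them is joined by a path and no edge lies on more than $\alpha$ of the paths. MEDP asks for a largest set that can be routed with congestion 1. In its *flow relaxation*, each pair may send up to one unit of flow, split among many paths. We write OPT for the value of this relaxation.

Edge-disjoint routing requires the *cut condition*: no cut is crossed by more demands than it has edges. Okamura and Seymour [18] proved that this is also sufficient if $G$ is planar, all terminals lie on one face, and all degrees are even once the demand edges are added to $G$. An instance with all terminals on one face of a plane graph is an *OS instance*.

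### 1.2 Maximum Edge-Disjoint Paths Beyond the Plane

With congestion 1, the relaxation has integrality gap $\Omega(\sqrt n)$ on $n$-node planar graphs [14]. Chekuri, Khanna and Shepherd [5] proved that the planar gap is constant with congestion 4. Séguin-Charbonneau and Shepherd [19] achieved congestion 2. In general graphs, Chuzhoy and Li [8] route $\Omega(\mathrm{OPT}/\mathrm{polylog}\,k)$ pairs with congestion 2.

Between these two cases, Chekuri, Naves and Shepherd [6] proved a gap of $O(g\log^2(g+1))$ with congestion 3 for genus $g>0$, without a polynomial time algorithm. They conjectured a constant gap with congestion 2 for every proper minor-closed class. Our main result removes the genus from the multiplicative loss.

THEOREM 1.1. *There are an absolute constant $c>0$ and a deterministic polynomial time algorithm that, given an instance of MEDP and an embedding of $G$ in a surface of Euler genus $g$, routes at least $c\cdot\mathrm{OPT}-g$ pairs with congestion 2.*

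The surface need not be orientable, and $g$ is part of the input. The case $g=0$ is the theorem of [19]. The same guarantee, with half the constant, holds for all $g\le c\cdot\mathrm{OPT}/2$. For larger $g$ we can appeal to [8].

COROLLARY 1.2. *Given an embedding of Euler genus $g$, a randomized polynomial time algorithm routes $\Omega(\mathrm{OPT}/\mathrm{polylog}(g+2))$ pairs with congestion 2, with high probability.*

The method extends to excluded minors if the degree is taken into account.

THEOREM 1.3. *If $G$ has no $K_h$ minor and has maximum degree $\Delta$, counting parallel edges, then a randomized algorithm routes $\Omega(\mathrm{OPT}/\mathrm{polylog}(h\Delta))$ pairs with congestion 2, with high probability. Its running time is polynomial in $h$ and the input size.*

This gives the conjecture of [6] for bounded degree, with a bound that stays polylogarithmic as $h$ and $\Delta$ grow.

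The bounds cannot be improved by much. Andrews et al. [1] give instances of size $n$ whose gap with congestion 2 is $(\log n)^{1/3-o(1)}$. For them $g$, $h$ and $\Delta$ are at most polynomial in $n$, so a power of the logarithm is needed in Corollary 1.2 and Theorem 1.3. Disjoint copies of one instance with gap above $2/c$ show that, for every fixed $c>0$, the additive term in Theorem 1.1 cannot be $o(g)$.

### 1.3 Outline

**The Difficulty with Handles:** A handle may carry much of the flow, so we cannot afford to delete it. We can instead cut the surface open to a disc. A flow path then breaks into many pieces, and all of them must be routed and joined up again. Losing a constant factor for each piece would be fatal.

**Outline of the New Algorithm:** As in [5], we first move the terminals to a few faces. We then cut along a locally shortest cut graph. Its minimality lets us move the point at which a path crosses a branch of the cut graph. As a result, the cut condition in the disc is governed by the cuts between a small number of marked points. A spectral selection lemma chooses a constant fraction of the paths, each with all of its pieces, while reducing the load on all those cuts at once. The genus enters only through the number of marked points, and this is why its cost is additive.

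The Okamura-Seymour theorem then routes the pieces. One pass gives congestion 4. A second pass gives congestion 2, after we arrange that the paths leading to the faces avoid the edges that are doubled to repair parity.

**Other Related Work:** Peeling off sets with a short boundary, grouping terminals, and moving them to a face are ideas of [4, 5]. Lemma 3.4 has the same purpose as the rooted clustering of [19], and its two outcomes resemble those of [8, Theorem 4]. Replacing a part behind a small separator by paths between its attachments is used in [6]. Short cut graphs were studied by Erickson and Har-Peled [12], and isolating cuts come from [9]. Lemma 3.7 is a one-sided use of the barrier method of Batson, Spielman and Srivastava [2], in the matrix form of [10]. The count of edges in small cuts is as in [3], and the pairing of odd nodes follows Frank [13].

Huang et al. [16] treat the more restrictive case in which $G$ together with the demand edges has bounded genus. Ene et al. [11] give an $O(r^3)$ approximation without congestion for treewidth $r$.

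## 2. PRELIMINARIES

**Simplifying the Input Instance:** Edges have unit capacity and may be parallel. An integer capacity is lowered to at most $k$ and written as parallel edges. Terminals of different pairs are treated as distinct objects even if they share a node.

For Theorem 1.1 we may assume that $G$ is connected, cellularly embedded, and of maximum degree 4, with each terminal at its own node. Indeed, the usual replacement of nodes by grids [5, 8] keeps the surface and does not decrease OPT, and routings contract back.

We write $\delta(S)$ for the set of edges leaving $S$. A *bond* is a minimal nonempty cut. We sometimes add *null* edges, of capacity 0, to make an embedding connected and cellular. They are not counted in degrees or cut sizes.

**Multicommodity Flows:** A *flow* is a weighted collection of walks, and its *value* is the total weight. Its *congestion* is the largest weight on an edge, counted with multiplicity. It is *feasible* if its walks join the given pairs, each pair has weight at most 1, and the congestion is at most 1. A terminal has the weight of its pair. A flow is *$M$-local* if its walks can be divided into groups of weight at most $M$, with walks in different groups node-disjoint.

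LEMMA 2.1 ([4]; see [8, Theorem 2]). *Suppose the terminals in a connected graph have weights at most 1 and total weight at least $\theta\ge1$. We can divide them into groups of weight between $\theta$ and $3\theta$ that are spanned by edge-disjoint trees.*

LEMMA 2.2. *Given an $M$-local feasible flow of value $F$, we can route $F/M$ pairs edge-disjointly. With randomization we can route $\Omega(F/\mathrm{polylog}(M+2))$ pairs with congestion 2.*

PROOF. For the first statement, take one walk from each group.

For the second, work in the union of the walks of one group, which we may assume is connected. Let its weight be $F'$. If $F'\le1$, route one pair. Otherwise apply Lemma 2.1 with $\theta=1$, obtaining at most $2M$ trees. For each two trees, possibly equal, that are joined by flow, choose one pair that joins them. Extend all walks between the two trees to this pair, along the trees. After division by 4 this is a feasible flow of value $F'/4$ on $O(M^2)$ pairs. The algorithm of [8] rounds a feasible flow on $k$ pairs with congestion 2 and a loss of $\mathrm{polylog}\,k$. □

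**Drawings and Layouts:** We use the following notions so that one argument serves both Theorems 1.1 and 1.3. For Theorem 1.1 alone, there are no flaps and the graph $Z$ below has no edges.

Consider a compact connected surface whose boundary circles we call *holes*. In a *drawing with flaps*, crossings occur only inside *flaps*. These are closed discs with disjoint interiors, away from the holes. The boundary of a flap meets the drawing in at most three nodes, its *attachments*, and nowhere else. The nodes strictly inside a flap are *inner*.

Suppose the inner nodes of a flap have even degree. Let $\nu(u)$ be the size of a minimum cut in the flap between an attachment $u$ and the other attachments. By the Lovász-Cherkassky theorem [7, 17], the flap contains edge-disjoint paths between distinct attachments, exactly $\nu(u)$ of which end at each $u$. To *flatten* the flap is to replace its contents by one edge for each such path, drawn without crossings.

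Flattening preserves the parity of the remaining degrees, and the size of a minimum cut between any two sets of remaining nodes. A flow between remaining nodes can be rerouted with no more congestion, since the cut condition suffices for fractional routing on three nodes. Edge-disjoint paths lift back to the original graph.

A *layout* with parameters $g$, $b$ and $w\ge1$ writes $G$ as the union of edge-disjoint graphs $\Sigma$ and $Z$, as follows.

* $\Sigma$ is drawn with flaps on a surface of Euler genus at most $g$ with at most $b$ holes. The drawing meets the holes only in nodes that have degree one in $\Sigma$, called *ports*. The ports are exactly the nodes common to $\Sigma$ and $Z$.
* The nodes of $Z$ are divided into classes $Z_1,Z_2,\dots$, each with at most one port. In this order, the ports run around the first hole, then around the second, and so on.
* For each $j$, at most $w$ edges of $Z$ leave $Z_1\cup\dots\cup Z_j$.

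## 3. THE APPROXIMATION ALGORITHM

Our results rest on the following theorem.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Consider a layout and a feasible flow of value $F\ge Cw(g+b+1)$. Suppose every walk meets $Z$, and the walks meeting any one class $Z_j$ have weight at most $w$. In deterministic polynomial time we can either route $F/C$ pairs with congestion 2, or find a $Cw$-local feasible flow of value at least $F/C$.*

Section 3.1 derives Theorem 1.1 from it. Section 3.2 reduces it to instances whose terminals are ports, and Sections 3.3 and 3.4 solve those instances. Theorem 1.3 is derived in the appendix.

### 3.1 Finding and Routing to the Holes

The next lemma is the contour decomposition of [5], with the genus accounted for.

LEMMA 3.2. *Let $H=(V,E)$ be connected and cellularly embedded with Euler genus $g$, possibly with null edges. Let $x$ be nonnegative node weights, and suppose all degrees and weights are at most $\Delta$. We can partition $V$ into connected sets $S_j$ and add pendant edges to each $H[S_j]$, with free ends called ports, so that the following hold.*

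1. *At most $x(V)/4$ unit edges join different sets.*
2. *All but $16\Delta$ of the weight of $S_j$ can be sent to its ports with congestion 4, inside $H[S_j]$ and its pendant edges.*
3. *The induced cellular embedding of $H[S_j]$ has Euler genus $g_j$, and its ports lie in at most $b_j$ faces, where $b_j\ge1$ and $\sum_j(g_j+b_j-1)\le g$.*

PROOF. If $x(V)\le16\Delta$, take $V$ as the only set. Otherwise fix a node $\rho$. Call $S\subseteq V-\rho$ *sparse* if $|\delta(S)|<x(S)/4$ and $V\setminus S$ is connected. The set $V-\rho$ is sparse. Every sparse set has a sparse component, so we may keep our set $S$ connected.

Suppose some $S'\subseteq S$ has $|\delta(S')|<x(S')/4-2\Delta$, which a minimum cut computation detects. Add to $S'$ the components of $H-S'$ that miss $\rho$; these lie in $S$. Then remove one node adjacent to the complement. The result is a sparse proper subset of $S$, and we repeat.

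When no such $S'$ exists, the max-flow min-cut theorem sends all but $2\Delta$ of the supplies $x(v)/4$, $v\in S$, to $\delta(S)$. Make the unit edges of $\delta(S)$ into pendant edges of $H[S]$, and recurse on $R=V\setminus S$. This gives 1 and 2.

For 3, let $H[S]$ and $H[R]$ have Euler genus $g_S$ and $g_R$. Let $b_S$ and $b_R\ge1$ count their faces that contained an end of an edge of $\delta(S)$. Their other faces are faces of $H$. Let $e$ be the number of edges of $\delta(S)$, including null ones. At most $e$ faces of $H$ use these edges, since each such face crosses the cut at least twice. Euler's formula gives
$$g-g_S-g_R\ \ge\ b_S+b_R-2\ \ge\ b_S-1 .$$
Summing over the recursion proves 3. □

PROOF OF THEOREM 1.1. Take an optimal flow on paths. Let $x(v)$ be the weight of the paths starting at $v$, and apply Lemma 3.2 with $\Delta=4$. Let $F_j$ be the weight of the paths inside $S_j$. Then $\sum_jF_j\ge\frac34\mathrm{OPT}$.

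By 2, we can add a detour to a port and back to all but $O(1)$ of the flow in $S_j$. Division by 9 makes the flow feasible. Put a hole in each face that contains ports, and let $Z$ consist of the ports alone. This is a layout with parameters $g_j,b_j,1$.

Let $\gamma_j=g_j+b_j-1$. If $F_j$ exceeds a suitable constant times $\gamma_j+1$, then Theorem 3.1 and the first part of Lemma 2.2 route $\Omega(F_j)$ pairs in $G[S_j]$. Otherwise we route one pair, provided $F_j>0$. For a small absolute constant $c'$, we route at least $c'F_j-\gamma_j$ pairs in every case. Now sum over $j$ and use 3. □

PROOF OF COROLLARY 1.2. If $\mathrm{OPT}\ge2g/c$, use Theorem 1.1. Otherwise an optimal flow is $(2g/c)$-local, and Lemma 2.2 applies. □

### 3.2 Creating and Using the Instance on the Holes

A layout is *even* if every node of $\Sigma$ that is neither a port nor a neighbor of a port has even degree. Suppose the ports are divided into *chunks*, each a run of consecutive ports on one hole. A set $X$ of ports is *spread* if the following holds. Whenever a run of consecutive ports within a chunk contains $p$ nodes of $X$, every cut of $\Sigma$ that separates this run from all other ports has at least $2p-1$ edges.

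LEMMA 3.3. *For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Consider an even layout with $n$ chunks and a spread set $X$ with at most $M$ nodes in each chunk. Consider a flow of value $F$ and congestion at most $\kappa$ whose walks join distinct nodes of $X$, each node being an end of walks of total weight at most $\kappa$. If $|X|\le\kappa F$ and $F\ge C_\kappa w(g+n)$, then in polynomial time we can find one of the following:*

(a) *at least $F/C_\kappa$ edge-disjoint paths in $\Sigma$ with no common ends, each joining the two ends of some walk;*

(b) *a $\kappa M$-local subflow of value at least $F/4$.*

It is important that $C_\kappa$ does not depend on $M$.

We also need a lemma that saves congestion. The *core* of $G$ is obtained by deleting all components without ports, and every bridge that has a side without ports, together with that side. Every path between two ports lies in the core.

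LEMMA 3.4. *Suppose the terminals of $k$ pairs are joined to distinct nodes of a set $X$ of ports by paths of congestion 2. Then we can either route $k/50$ of the pairs edge-disjointly, or find*

* *at least $k/50$ pairs whose terminals have edge-disjoint paths, called legs, to distinct nodes of $X$, and*
* *a graph $G'$, obtained from the core by doubling some edges that lie on no leg, in which every node other than a port has even degree.*

PROOF OF THEOREM 3.1. Let $M$ be a large constant integer multiple of $w$, to be fixed at the end. Several times we shall meet a part of the flow that is $O(w)$-local, or that directly yields proportionally many routed pairs. If that part is at least half of the current flow, we are done. Otherwise we discard it.

*Chunks.* Assign each walk to the first class $Z_j$ that it meets. Greedily divide the classes into $n\le b+1+2F/M$ intervals, so that each interval is assigned weight at most $M$ and has its ports on one hole. The ports of an interval form a chunk. Discard the walks that use an edge of $Z$ between different intervals. They have weight at most $wn$.

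For an interval $I$, let $U_I$ be the minimal side of a minimum cut in $\Sigma$ that contains the ports of $I$ and no others. These sets are disjoint, because
$$|\delta(U_I\setminus U_J)|+|\delta(U_J\setminus U_I)|\le|\delta(U_I)|+|\delta(U_J)|.$$
Hence the walks that stay within $U_I\cup\bigcup_{j\in I}Z_j$, for their own interval $I$, form an $M$-local flow. Every other walk assigned to $I$ uses an edge of $\delta_\Sigma(U_I)$. Fix one such edge for each walk.

By Menger's theorem, $\Sigma$ has edge-disjoint paths from ports of $I$ to ports outside $I$, one through each edge of $\delta_\Sigma(U_I)$. They start at distinct ports. Color the starting ports alternately along the chunk, and give each walk the color of the path through its fixed edge. Keep the color of larger weight, discard the other walks, and call the ports of the kept color *good*. The good ports are spread, since a run with $p$ of them contains at least $2p-1$ starting ports.

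*Legs.* Both terminals of a walk can follow it to its fixed edge, and then follow the Menger path back inside $U_I$ to a good port. In this way all terminals send their weight to good ports with congestion 3. Each port receives at most 2, and each chunk at most $2M$.

Components of $G$ with terminal weight below 3 carry a local flow. In the others, apply Lemma 2.1 with $\theta=3$. By the integrality of single-commodity flows, the groups have edge-disjoint paths to distinct good ports, at most $M$ in each chunk. Let $X$ be the set of these ports. The *leg* of a terminal follows the tree of its group and then the path of its group.

Walks with both ends in one group yield proportionally many pairs routed in the trees. Extend every other walk by its two legs. We obtain a flow of value $\Omega(F)$ between distinct nodes of $X$, with congestion at most $1+9+9=19$. Each node of $X$ is an end of weight at most 9. Also $|X|$ is at most $4/3$ times the value.

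*First pass.* Double all edges of $\Sigma$ except those at ports, and apply Lemma 3.3 with $\kappa=19$. In case (b) we are done, because the extended walks contain the original ones. In case (a), choose for each path a pair that joins the corresponding two groups. We get $\Omega(F)$ pairs, all of whose terminals are in different groups. Their legs have congestion 2, and the pairs are routed with congestion 4.

*Second pass.* Apply Lemma 3.4 to these pairs. Unless it routes $\Omega(F)$ of them, it returns $k'=\Omega(F)$ pairs with new legs, and a graph $G'$. Let $\Sigma'$ consist of the edges of $\Sigma$ with their multiplicities in $G'$, except that each edge at a port is taken exactly once. Then $\Sigma'\cup Z$ is an even layout. The ends of the new legs are spread in it, because the Menger paths lie in the core.

For each pair, concatenate its two new legs with its path from the first pass, and remove the excursions out of the core. This is a flow of value $k'$ and congestion at most 5. Apply Lemma 3.3 with $\kappa=5$.

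In case (a), add the new legs to the paths. The paths are edge-disjoint in $\Sigma'$, and the legs are edge-disjoint and avoid doubled edges. So $\Omega(F)$ pairs are routed with congestion 2.

In case (b), put the excursions back. Different groups stay node-disjoint, since each part outside the core hangs from a single node of the core. The paths from the first pass, with weight $1/4$, then give a $5M$-local feasible flow of value $\Omega(F)$.

*Constants.* Provided $wn\le F/2$, all constants hidden in $\Omega(F)$ are absolute. So the hypotheses of both passes hold once $w(g+n)$ is a sufficiently small fraction of $F$. We ensure this by choosing first $M/w$ and then $C$ large enough. □

PROOF OF LEMMA 3.4. *Disjoint legs.* Join a new node $r$ to each node of $X$ by one edge. Any $y$ of the terminals can send a flow of value $y/2$ to $r$, at most one unit each.

Greedily choose a maximal set of pairs, say $m$ of them, whose terminals have edge-disjoint paths to $r$. Consider the residual digraph of these paths. By the preceding observation, at most $2m$ other terminals cannot reach $r$ in it. So at least $k-3m$ other pairs have both terminals reaching $r$. By maximality, for each such pair some arc lies on all residual paths to $r$ from either terminal.

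For a node $v$ that reaches $r$ and has such an unavoidable arc, let $e(v)$ be the last one. If an arc $e$ is unavoidable for $v$, then the later unavoidable arcs are exactly those unavoidable for the head of $e$. Hence $e(s_i)=e(t_i)$ for each of our pairs. Moreover, all nodes before $e(v)$ on a path from $v$ to $r$ have the same last arc. The sets $\{v:e(v)=e\}$ are therefore disjoint and connected in $G$.

If $p$ of these sets contain one of our pairs, we can route $p$ pairs disjointly. All the terminals of our pairs can augment the flow by at most $p$. Thus $2m+2(k-3m)\le2(2m+p)$, that is, $k\le4m+p$. Either $p\ge k/5$ and we are done, or $m\ge k/5$.

*Parity.* We now have $m$ pairs with edge-disjoint simple legs. Redefine $r$ to be joined to every port by two edges. The core together with $r$ is 2-edge-connected. Let $P_v$ be the part of the leg of terminal $v$ inside the core, and let $v^\circ$ be its first node.

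Delete the edges of all $P_v$ from the core with $r$, and call the resulting components *cells*. The *root cell* contains $r$ and all ports. Any other cell is *private* to $v$ if it meets $P_v$ and no other $P_u$. Let $B_v$ be the union of $P_v$ and the cells private to $v$. These graphs are edge-disjoint. Let $N_v$ be the set of nodes of $P_v$ in cells that are not private. It includes the port at the end of $P_v$.

A node of $B_v$ outside $N_v$ has all its core edges in $B_v$. So 2-edge-connectivity gives two edge-disjoint paths in $B_v$ from $v^\circ$ to $N_v$. Consequently a cut of $B_v$ around $v^\circ$ has at least two edges if it excludes $N_v$, and at least one if it excludes the port. By Menger's theorem, $B_v$ contains edge-disjoint paths $P'_v$ from $v^\circ$ to the port and $Q_v$ from $v^\circ$ to some $z_v\in N_v$.

Suppose the cell of $z_v$ is not the root cell and meets only the paths of $v$ and its mate. Then the pair can be routed within that cell and its own legs. Such routes are edge-disjoint, so we are done if this happens for $m/2$ pairs.

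For each terminal $v$ of every other pair, the cell of $z_v$ is the root cell or meets a path $P_u$ of a different pair. In the latter case, choose one such pair as a *witness*. Each pair has at most two witnesses, so the graph joining pairs to their witnesses is 4-degenerate and can be 5-colored. Keep $m/10$ of these pairs so that no witness of a kept pair is kept.

Take the union of the root cell, the paths $P_u$ of the terminals not kept, and the cells of $z_v$ for kept $v$. It is connected, and edge-disjoint from $B_v$ for each kept $v$. Inside it, let $J$ be the sum modulo 2 of paths from these nodes $z_v$ to $r$. The set consisting of $J$ and the paths $P'_v,Q_v$ for kept $v$ has even degree everywhere except possibly at ports and $r$. Replace $P_v$ by $P'_v$ in each kept leg, and double all core edges outside this set. □

### 3.3 Cutting the Surface Open

This subsection and the next prove Lemma 3.3.

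Flatten all flaps. Reroute the flow on polynomially many paths, called *routes*, keeping the weight between each two ports. A maximal subpath of a route in $Z$ is a *jump*.

Subdivide any edge of $\Sigma$ that joins two ports. Cap the holes with discs and forget those without ports, so that at most $n$ remain. Join the neighbors of consecutive ports by null edges that follow the hole. Each cap now lies in a face of its own, into which its ports hang, and we call this face a hole too. Add further null edges to make the embedding connected and cellular.

**The Cut Graph:** A *cut graph* is a connected subgraph $\Gamma$ of the dual of $\Sigma$ that contains every hole and whose complement in the surface is an open disc. The edges outside a spanning tree of $\Sigma$ give one. We always prune nodes of degree one that are not holes. Since $\Gamma$ has cycle rank at most $g$, it consists of $O(g+n)$ *branches*. These are the maximal paths, possibly closed, whose internal nodes have degree two and are not holes. We identify dual edges with primal ones.

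Replace each edge $uv$ of $\Gamma$ by two pendant edges of the same capacity, at $u$ and at $v$. We get a connected plane graph $D$ in a disc. Its *leaves* are the ports and the new nodes, and they lie on the boundary circle. The parts of the circle between consecutive leaves are *gaps*.

Each branch contributes two runs of leaves, its *sides*. A gap at an end of a branch side or of a chunk is a *corner*. There are $N=O(g+n)$ corners. The remaining runs between consecutive corners are *port sides*, and each is a run of consecutive ports in one chunk. A gap that is not a corner is *interior* to one side.

Each gap lies in its own face of $D$. A *chord* is a dual path in the disc between two gaps, and its length is the number of unit edges it crosses. Let $d(a,a')$ be the least length of a chord from $a$ to $a'$. The edges of such a chord form a cut that divides the leaves into the two arcs between $a$ and $a'$. Conversely, every bond of $D$ with leaves on both shores comes from a chord.

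A chord is *clean* if it passes through no other gap and crosses no edge at a leaf. Every chord is a concatenation of clean chords and crossings of single edges at leaves.

An interior gap of a branch side has a *position*, which is an internal node of the branch. Let $|aa'|$ be the number of unit edges of the branch between the positions of $a$ and $a'$. A *neck* is a clean chord of length at least $|aa'|$ between interior gaps $a,a'$ on opposite sides of one branch.

CLAIM 3.5. *We can choose $\Gamma$ so that the following holds for every clean chord, of length $t$, from an interior gap $a$ of a branch side to a gap $a'$. If $a'$ is interior to the same side, then $|aa'|\le t$. Otherwise the chord is a neck, or $a$ is within $t$ unit edges of an end of the branch.*

PROOF. Adding a clean chord to $\Gamma$ divides its complement into two discs. The ends of the chord divide our branch into two or three segments. Call a segment *separated* if it borders both discs. Deleting a separated segment gives a cut graph again. We make this exchange whenever the segment has more unit edges than the chord. Such an exchange can be found by shortest path computations, and it lowers the capacity of $\Gamma$.

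At the end, every separated segment has at most $t$ unit edges. Being separated alternates each time we pass an end of the chord along the branch. If both ends are on the same side, the middle segment is separated. If only $a$ is interior to the branch, one of the two segments is separated. If the ends are on opposite sides, then either the possibly empty middle segment is separated, and we have a neck, or both outer segments are. □

If a branch has a neck, take a shortest one and split the branch at the position of one of its ends. The two parts are *gates*. A branch without a neck is a single gate.

**Pieces:** Discard the routes with a jump between different sides. They have weight at most $\kappa wN$. The edges of $\Gamma$ divide each remaining route into *pieces*, each running between two leaves of $D$. If a route visits a gate more than once, drop all pieces between its first and last visits. After doing so repeatedly, each route is a sequence of pieces in which consecutive pieces meet at distinct gates. They need not meet at the same edge of the gate.

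Let $\ell(a,a')$ be the weight of the pieces whose ends are separated by the gaps $a,a'$. Such a piece uses an edge of a shortest chord, or jumps over $a$ or $a'$. Hence
$$\ell(a,a')\le\kappa\,(d(a,a')+2w).\tag{1}$$

For an edge $e$ of $\Gamma$, let $y(e)$ be the weight of the ends of pieces at its two leaves. Then $y(e)\le2\kappa$, and $y(e)=0$ if $e$ is null. We keep $y$ fixed when we discard further routes. For a gap $a$ interior to a side, let $\mathrm{esc}(a)$ be its distance to the nearest gap that is not interior to that side. For a corner, let $\mathrm{esc}(a)=0$.

CLAIM 3.6. *Let $a$ be an interior gap of a branch side. The edges between $a$ and one end of its gate have total $y$-weight at most $8\kappa\,\mathrm{esc}(a)$.*

PROOF. Take a chord realizing $\mathrm{esc}(a)$. Let $a_1$ be its last gap before the end, and let $t$ be the length of the rest of the chord. By Claim 3.5, $|aa_1|\le\mathrm{esc}(a)-t$. If the rest is not a neck, then $a$ is within $\mathrm{esc}(a)$ of an end of the branch, and the claim follows.

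Suppose the rest is a neck. Compare it with the shortest neck of the branch. The symmetric difference of their two cuts is a cut $\delta_D(W)$. Here the leaves in $W$ are those between the ends of the two necks, on both sides of the branch. In particular, $W$ contains no port.

Let $B$ consist of the edges of both necks and, for each neck, the branch edges between the positions of its own two ends. Then $B$ has at most $4t$ unit edges. Necks cross no edges at leaves, so each leaf is in $W$ exactly when its neighbor is. A branch edge outside $B$ has both or neither of its leaves in $W$, and it has both if it lies between $a_1$ and the splitting position. Hence all edges of $\Sigma$ leaving $W$ are in $B$.

Routes start at ports and enter $Z$ only at ports. So every route that uses a branch edge between $a_1$ and the splitting position uses an edge of $B$. These routes have weight at most $4\kappa t$, and each has at most two ends of pieces on the gate. The $y$-weight between $a$ and the splitting position is therefore at most $8\kappa t+2\kappa(\mathrm{esc}(a)-t)$. □

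### 3.4 Choosing the Demands in the OS Instance

We need two general lemmas.

LEMMA 3.7. *Let $0<\epsilon\le1$. Consider items $i$ with positive weights $x_i$ of total $F$, each with a multigraph $H_i$ on a common set of $N$ nodes. Some pairs of items conflict, and each item together with those it conflicts with has weight at most $1/\epsilon$. If $F\ge8N/\epsilon$, we can find a set $J$ of $\lfloor\epsilon F/8\rfloor$ items without conflicts such that, for every node set $S$,*
$$\sum_{i\in J}|\delta_{H_i}(S)|\le\epsilon\sum_ix_i|\delta_{H_i}(S)| .$$

PROOF. Let $L_i$ be the Laplacian of $H_i$, and $L=\sum x_iL_i$. If $L=0$, choose greedily. Otherwise put $A_i=L^{-1/2}L_iL^{-1/2}$ on the range of $L$, so that $\sum x_iA_i=I$. It suffices to choose $J$ with $A=\sum_{i\in J}A_i\preceq\epsilon I$.

Let $\Phi_u(A)=\mathrm{tr}(uI-A)^{-1}$. We maintain $A\prec uI$ and $\Phi_u(A)\le F/4$, starting from $A=0$ and $u=\epsilon/2$. In one step put $u'=u+4/F$ and $R=(u'I-A)^{-1}$, and define
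$$U(B)=\frac{\mathrm{tr}(R^2B)}{\Phi_u(A)-\Phi_{u'}(A)}+\mathrm{tr}(RB).$$
The denominator is at least $(4/F)\,\mathrm{tr}R^2$. Thus $\sum x_iU(A_i)=U(I)\le F/2$. The chosen items and their conflicts have weight at most $F/8$, so some available item has $U(A_i)<1$.

With $t=\mathrm{tr}(RA_i)<1$, we have $R^{1/2}A_iR^{1/2}\preceq tI$. Therefore $A+A_i\prec u'I$ and
$$(u'I-A-A_i)^{-1}\preceq R+\frac{RA_iR}{1-t}.$$
Taking traces gives $\Phi_{u'}(A+A_i)\le\Phi_u(A)$. After $\lfloor\epsilon F/8\rfloor$ steps, $u\le\epsilon$. All the traces can be computed in rational arithmetic from the Laplacians. □

LEMMA 3.8. *Consider a connected plane graph with all terminals and all nodes of odd degree on the outer face. If every bond with $t$ edges is crossed by at most $\lceil t/2\rceil$ demands, then the demands can be routed edge-disjointly.*

PROOF. Both shores of a bridge contain a node of odd degree, so the bridge lies on the outer face. At most one demand crosses it. Split that demand at the bridge and apply induction to the two shores.

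If there is no bridge, every bond has more edges than demands. Consider the nodes that have odd degree once the demand edges are added. Pair them consecutively along the outer boundary walk, and add these pairs as demands. The walk crosses a bond at most twice, so each bond gains at most two demands. Its slack is now even and at least $-1$, hence nonnegative. The Okamura-Seymour theorem applies. □

We return to Lemma 3.3. Set
$$\epsilon=\frac1{128\kappa},\qquad\mu=\lceil64\kappa/\epsilon\rceil,\qquad T=8\mu w .$$
By choosing $C_\kappa$ large, we make every term $O(\kappa TN)$ below as small a fraction of $F$ as we need.

**Strips:** We first deal with short chords that leave a port side. Form *sites* as follows. Each corner is a site, and the interior gaps of each port side, if there are any, form a site. Grow a shortest path forest in the dual of $D$, rooted at all gaps in sites. It divides the dual nodes into connected regions, one for each site. By planarity, only $O(N)$ pairs of sites have adjacent regions.

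Let $I,J$ be adjacent sites, where $I$ comes from a port side and some gap of $I$ is within distance $2T$ of $J$. Let $a_1,a_2$ be the first and last such gaps, and let $a_1',a_2'$ be nearest gaps to them in $J$. The ports between $a_1$ and $a_2$, together with those between $a'_1$ and $a'_2$, form a *strip*.

Every gap $a\in I$ with $\mathrm{esc}(a)\le T$ lies between the gaps $a_1$ and $a_2$ of some strip, possibly at one of them. To see this, take a chord realizing $\mathrm{esc}(a)$. If it ends at an interior gap of a branch side, its last part is a clean chord from a gap of $I$. By Claim 3.5 it then ends within $T$ of a corner. So in all cases there is a chord of length at most $2T$ from $a$ to another site. Let $J$ be the site of the first other region it enters. Then $J$ is adjacent to $I$ and within $2T$ of $a$.

The symmetric difference of the two chords of a strip separates the strip from all other leaves of $D$, with at most $4T$ unit edges. This gives a cut of $\Sigma$ that is no larger, also with the flaps restored. Add to its shore the classes $Z_j$ spanned by the two runs of the strip. We get a node set of $G$ that contains the strip, has at most $2M$ nodes of $X$, and is left by at most $4T+4w$ edges.

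Suppose the original walks with an end in a strip have weight at least $F/2$. Remove those that leave or enter any of these sets, losing $O(\kappa TN)\le F/4$. Each remaining walk lies inside one of the sets, and walks that share a node lie in the same sets. So they form a $\kappa M$-local flow, which is outcome (b). Otherwise we discard all routes with an end in a strip.

**Selection:** *Mark* the corners, the gaps at the ends of gates, and the gaps $a_1,a_2$ of all strips. These are the $O(N)$ *coarse* marks. While two of them satisfy $0<\ell(q,q')\le19\kappa T$, discard all routes with a piece separated by $q,q'$.

Consider the graph whose nodes are the arcs between coarse marks and whose edges are the pieces. Each such step increases its number of components. So we lose $O(\kappa TN)$ in total, and weight at least $F/4$ survives. From now on $\ell$ refers to the surviving routes.

Add at most $|X|/\mu$ further marks on port sides, so that each arc between marks contains at most $\mu$ nodes of $X$. Apply Lemma 3.7 with the routes as items and the arcs as nodes. The multigraph of a route consists of its pieces, and two routes conflict if they share an end.

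Each route conflicts with weight at most $2\kappa$. The number of arcs is at most $O(N)+\kappa F/\mu\le\epsilon F/32$, so the lemma applies. It selects at least $\epsilon F/64$ routes with no common ends. For any two marks $q,q'$, at most $\epsilon\,\ell(q,q')$ selected pieces are separated by them.

**Placement:** If two consecutive selected pieces of a route meet on the same side of a gate, merge them into one piece. A side of a gate is a single arc, so this increases no count between marks.

The other meetings are *crossings*. No piece had both ends on one gate. Hence a gate of total $y$-weight $Y$ has at most $\epsilon Y=Y/(128\kappa)$ crossings. Assign its $j$th crossing to the first edge at which the running total of $y$ reaches $64\kappa j$. Move the ends of the two pieces to the two leaves of that edge. Since $y(e)\le2\kappa$ and the running totals used are at most $Y/2$, the following hold.

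(P1) The assigned edges are distinct unit edges, and any two on a branch have a unit edge strictly between them.

(P2) A part of a gate that includes one of its ends and has $y$-weight $y'$ contains at most $y'/(64\kappa)$ assigned edges.

The resulting pieces are the demands of our OS instance in $D$. Each leaf is an end of at most one demand. Let $\lambda(a,a')$ count the demands separated by the gaps $a,a'$.

CLAIM 3.9. *For any two gaps, $\lambda(a,a')\le\lceil d/2\rceil$, where $d=d(a,a')$.*

PROOF. Suppose first that $a,a'$ are interior to the same port side, with $p$ nodes of $X$ between them. A shortest chord gives a cut of $\Sigma$, of size at most $d$, that separates the ports between them from all other ports. Since $X$ is spread, $d\ge2p-1$, while $\lambda(a,a')\le p$.

If they are interior to the same branch side and $d\ge|aa'|$, the same conclusion follows from (P1).

In every other case, $\mathrm{esc}(a)\le d$ and $\mathrm{esc}(a')\le d$. This is clear if the gaps are not interior to a common side. If they are interior to a common branch side and $d<|aa'|$, then by Claim 3.5 a shortest chord visits a gap not interior to that side.

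We slide $a$ and $a'$ along their sides to marks $q$ and $q'$. A corner stays where it is. A gap on a branch side slides to the end of its gate given by Claim 3.6. It passes $y$-weight at most $8\kappa d$ and, by (P2), at most $d/8$ ends of demands.

Suppose $d\le T$. A gap on a port side slides within a strip to a coarse mark, and passes no end of a surviving route. By (1),
$$\ell(q,q')\le\kappa(d+2w)+16\kappa d\le19\kappa T .$$
Both marks are coarse, so $\ell(q,q')=0$. Therefore $\lambda(a,a')\le d/4$.

Suppose $d>T$. A gap on a port side slides to an adjacent mark, passing at most $\mu\le d/8$ nodes of $X$. Now (1) gives $\ell(q,q')\le19\kappa d$. Therefore $\lambda(a,a')\le19\kappa\epsilon d+d/4\le d/2$. □

By Claim 3.9, every bond of $D$ with $t$ unit edges is crossed by at most $\lceil t/2\rceil$ demands. Delete the null edges. Each demand stays within one component, and each bond of a component is the set of unit edges of a bond of $D$. Since the layout is even, the nodes of odd degree are leaves or neighbors of ports. These lie on the outer face of their component.

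Lemma 3.8 routes all demands edge-disjointly. Rejoin the paths across the assigned edges, and lift them through the flaps. This connects the ends of every selected route in $\Sigma$, which is outcome (a). The proof of Lemma 3.3 is complete. □

## 4. CONCLUDING REMARKS

We have not tried to optimize the constant $c$, which is very small. Our results concern unweighted pairs, and Theorem 1.1 takes an embedding as input. Theorem 1.3 uses the degree bound to turn small node separators into small edge cuts. We have not proved it without the dependence on $\Delta$. That would give the full conjecture of [6] with a ratio of $\mathrm{polylog}(h)$.

## APPENDIX

## A. GRAPHS WITH AN EXCLUDED MINOR

We use the structure theorem of Robertson and Seymour with the polynomial bounds of Gorsky, Seweryn and Wiederrecht. The *torso* of a bag is the simple graph induced on it, with each intersection with a neighboring bag made into a clique.

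THEOREM A.1 ([15]). *There is $K=h^{O(1)}$ such that every $K_h$-minor-free graph has a tree decomposition in which adjacent bags share at most $K$ nodes and every torso has the following form. After deleting at most $K$ apex nodes, it is the union of a graph $G_0$, embedded in a surface of Euler genus at most $K$ with at most $K$ holes, and of node-disjoint graphs called vortices, one for each hole. A vortex meets $G_0$ exactly in the nodes $u_1,\dots,u_t$ that lie, in this order, on its hole. It has a path decomposition $B_1,\dots,B_t$ with $u_j\in B_j$ and $|B_j|\le K$. This structure can be found with high probability in time polynomial in $h$ and the size of the graph.*

We first treat flow that avoids the vortices.

LEMMA A.2. *Let $G$ have maximum degree $\Delta$ and be drawn with flaps on a surface of Euler genus $g$. Suppose a feasible flow of value $F$ uses only paths that contain a non-inner node. Then we can route $\Omega(F/\mathrm{polylog}(g+\Delta+2))$ pairs with congestion 2.*

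PROOF. Cap any holes. Double the edges in every flap and flatten it. Join its attachments by null edges along its boundary, and add null edges outside the flaps to make the embedding connected and cellular. The resulting graph $H$ has degree at most $2\Delta$. Let $x(v)\le\Delta$ be the weight of the paths whose first non-inner node is $v$. Apply Lemma 3.2 to $H$.

Extend the partition to the inner nodes. For each attachment $u$ of a flap, let $U_u$ be the minimal side of a minimum cut in the flap between $u$ and the other attachments. These sets are disjoint. There are three cases.

* If all attachments are in one set, put the whole flap there. A flap without attachments carries no flow and is ignored.
* If they are in two sets, choose an attachment $u$ that is alone in its set. Put $U_u$ with $u$, and the rest with the other attachments.
* If attachments $u,v,z$ are in three sets, put $U_u$ with $u$, put $U_v$ with $v$, and put the rest with $z$.

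The cut around $U_u$ has $\nu(u)/2$ edges before doubling. So no more edges of $G$ than unit edges of $H$ join different sets, and at least $3F/4$ of the flow stays inside the sets. The flattening paths from $u$ exhaust the doubled cut around $U_u$. Hence each unit edge of $H[S_j]$ lifts to a path inside the extended set $S_j$.

The graph $G[S_j]$, with the pendant edges from Lemma 3.2, can be drawn with flaps on the surface of $H[S_j]$. A whole flap stays in its disc. A part of a flap has at most two attachments, and is drawn beside the null edge joining them or beside its single attachment.

Let $F_j$ be the flow inside $S_j$. Add detours to the ports, starting at the first non-inner node of each path. This loses $O(\Delta)$ flow and gives congestion at most 17. If $F_j$ exceeds a suitable constant times $g+\Delta$, Theorem 3.1 with $w=1$ yields $\Omega(F_j)$ routed pairs, as in Section 3.1. Otherwise Lemma 2.2 applies with $M=O(g+\Delta)$. □

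PROOF OF THEOREM 1.3. Take an optimal flow on paths. Give each node the weight of the paths that start there, and keep these weights fixed. Put $\tau=16K\Delta$ and $W=10\tau$.

*Splitting.* The argument below examines polynomially many cuts with at most $\tau$ edges. If one of them has weight at least $W$ on both shores, delete it and start afresh on each shore. There are at most $\mathrm{OPT}/W$ such splits, and they cost at most $\mathrm{OPT}/10$ flow.

It thus suffices to treat a subgraph, again called $G$, in which every examined cut has a *light* shore, of weight below $W$. Let $F$ be the flow remaining in $G$. If $F$ is at most a suitable $M_0=(h\Delta)^{O(1)}$, apply Lemma 2.2. So assume $F>M_0$.

Apply Theorem A.1. Choose a bag such that each component outside it has at most half of the weight. Call these components *lobes*. The neighbors of a lobe form a clique of at most $K$ nodes in the torso. So at most $K\Delta$ edges leave the lobe, and it is light. Delete the apex nodes.

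*Flaps.* Below, a *triangle* is a triangle of $G_0$ with no vortex node. While some triangle does not bound a disc, delete its nodes, cut the surface along it, and cap the new boundary. Each step decreases
$$\sum_i\max\{0,\,2(g_i+b_i)-1\},$$
where component $i$ of the surface has Euler genus $g_i$ and $b_i$ holes. So there are at most $4K$ steps. Remove a point, away from the drawing, from every component that is a sphere without holes.

Every triangle now bounds a unique disc. Since $G_0$ is simple, any two of these discs are nested or have disjoint interiors. The four triangles of a $K_4$ cannot bound discs with disjoint interiors, as these would make up a sphere. It follows that each clique of three or more non-vortex nodes lies in one closed disc.

For a triangle $Q$, let $V_Q$ consist of the nodes strictly inside its disc and the lobes adjacent to them. Edges leaving $V_Q$ end on $Q$ or at deleted nodes, so there are at most $\tau$ of them. If some $V_Q$ is not light, choose one with a minimal disc. Its complement is light. Keep only $V_Q$, with the open disc as its surface. In either case, $V_Q$ is now light for every remaining triangle. All the deletions so far cost $O(W)$ flow.

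Make each maximal disc a flap, shrinking it slightly so that it meets its triangle only at the nodes. Put into it the lobes that have a neighbor strictly inside it, and those whose neighbors are exactly its three attachments. Every other lobe without a vortex neighbor has at most two neighbors, which are adjacent in $G_0$ if there are two. It gets a flap of its own.

*Vortices.* For each lobe with a vortex neighbor, choose one such neighbor $u$ and regard the lobe as contracted into $u$. Each edge leaving the lobe becomes a loop or a copy of a torso edge. A vortex node absorbs at most $\Delta$ lobes, and its degree becomes $O(K\Delta^2)$.

Draw the copies of edges of $G_0$ in parallel. Whenever a drawn edge ends at a vortex node $u_j$, subdivide it by a port on the hole next to $u_j$. Let $Z$ consist of the vortex nodes, their lobes, the ports, and the undrawn edges among them, including those from the ports to $u_j$. The rest is $\Sigma$.

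Order the classes of $Z$ one vortex at a time. At step $j$, list one class for each node whose first bag is $B_j$, including its lobes. Then list the ports at $u_j$ as singleton classes, in their order on the hole.

After the contraction, every edge of $Z$ that crosses a cut within step $j$ has an end in $B_j$. So there are $O(K^2\Delta^2)$ such edges. Each class is met by paths of weight $O(\Delta W)$. Restore the removed points, and join the components of the surface by tubes. We have a layout with $g,b\le K$ and $w=(h\Delta)^{O(1)}$, in which each class is met by weight at most $w$.

*Rounding.* The surviving paths are of three kinds, and one kind has weight at least $F/4$.

* If the paths meeting $Z$ do, apply Theorem 3.1 and then Lemma 2.2. The hypothesis on the value holds by the choice of $M_0$.
* If the paths using only inner nodes do, they form a $W$-local flow. Indeed, each lies in one lobe or in one set $V_Q$ of a maximal disc. Apply Lemma 2.2.
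* Otherwise apply Lemma A.2 to $\Sigma$ and the remaining paths.

In each case we route $\Omega(F/\mathrm{polylog}(h\Delta))$ pairs with congestion 2. The subgraphs produced by splitting are node-disjoint, so their routings combine. □
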